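# Size-constrained 2-clustering with Manhattan distance in three and more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic real RAM algorithm that, for $n$ points of $\mathbb{R}^3$ under the $\ell_1$-norm, finds an optimal 2-clustering for every cluster size in total time and space $n^4\log^{O(1)}n$. Trying all pairs of centroids takes $O(n^7\log n)$ time. The new bound cannot be reached by listing the separated bipartitions, as the planar algorithms do: some inputs have $\Omega(n^6)$ strictly separated bipartitions, each optimal for its own sizes. Our algorithm cuts the separating surface into two halves, completes each half by the median property of the centroids, and matches the halves by range searching. Up to polylogarithmic factors, the method takes time $n^7$ in dimension 4 and $n^{2d}$ in every fixed dimension $d\ge5$.

**Keywords:** exact algorithms, 2-median clustering, cluster size constraints, Manhattan distance, meet in the middle.

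## 1 Introduction

In 2-clustering with Manhattan distance, a set of $n$ points in $\mathbb{R}^d$ is split into two clusters. Each point pays its $\ell_1$-distance from the coordinate-wise median of its cluster, and the total has to be minimized. In the *size-constrained* problem the cardinalities of the clusters are prescribed. The *full* problem asks for an optimal solution for every choice of cardinalities, so it includes the unconstrained 2-median problem.

Bertoni, Goldwurm, Lin and Pini [2] solved the full problem in the plane in $O(n^3\log n)$ time. They proved that optimal clusters are separated by a polygonal curve of one of eight shapes, and they evaluated all bipartitions cut by such curves. Lin, Bertoni and Goldwurm [10] reduced the time to $O(n^2\log n)$, again by a separation result. Enumeration of separated partitions is also the classical exact method for squared Euclidean distances [8]. Separation properties under size constraints for other norms appear in [3], and the unconstrained Manhattan problem on planar meshes is treated in [5].

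Higher dimensions are proposed for further study in [2]. The problem is polynomial for every fixed $d$ (see [9, 4]). For the $\ell_1$-norm there is a direct method: try the $n^{2d}$ possible pairs of centroids, and for each pair sort the points by the difference of their two distances. This solves the full problem in $O(n^{2d+1}\log n)$ time. For a single size, range searching brings it down to $\tilde O(n^{2d})$, where $\tilde O$ hides a power of $\log n$ depending only on $d$. We know of no better published bounds for $d\ge3$.

Here we ask whether an exact algorithm has to visit the separated bipartitions at all. *Can the optimal solutions be found in less time than it takes to list the candidates?* We prove that they can in dimensions 3 and 4.

| Dimension | Direct method, all sizes | Separated optimal bipartitions on some inputs (Theorem 3) | Our algorithm, all sizes (Theorem 2) |
|---|---|---|---|
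| $3$ | $O(n^7\log n)$ | $\Omega(n^6)$ | $\tilde O(n^4)$ |
| $4$ | $O(n^9\log n)$ | $\Omega(n^8)$ | $\tilde O(n^7)$ |
| fixed $d\ge5$ | $O(n^{2d+1}\log n)$ | $\Omega(n^{2d})$ | $\tilde O(n^{2d})$ |

The bipartitions counted in the third column are all optimal for their sizes. No sharper necessary condition for optimality can therefore shorten the list.

In dimension 3 the idea is as follows. The centroids span a box, and the separating surface is determined by a plane that cuts this box in a polygon with at most six sides. We guess the offset of the plane and only three facets of the box. The points beyond a guessed facet may also be affected by an unknown neighbouring facet. However, that effect runs through a nested family of sets, and the median property fixes the cardinality of the correct one. We can thus evaluate half of a solution without knowing the other half. Whether two halves fit together is decided by a constant number of linear inequalities.

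Combining two lists of partial solutions is the meet-in-the-middle technique of Horowitz and Sahni [6]. Joining such lists by dominance queries is also a known device, used for instance in [7]. Our contribution is the decomposition that makes these tools applicable to clustering.

## 2 Problem definition

Fix $d\ge3$ and a set $X\subset\mathbb{R}^d$ of $n\ge2$ points. The *weight* of a nonempty cluster $A\subseteq X$ is

$$W(A)=\min_{\alpha\in\mathbb{R}^d}\sum_{p\in A}\|p-\alpha\|_1 .$$

The minimizers, called *centroids*, are the coordinate-wise medians of $A$. A bipartition $(A,B)$ has weight $W(A,B)=W(A)+W(B)$. Let $W_m$ be the least weight of a bipartition with $|A|=m$. Clearly $W_m=W_{n-m}$.

**Definition 1 (Full size-constrained 2-clustering).** *Given $X$, find for each $m=1,\dots,n-1$ a bipartition $(A,B)$ with $|A|=m$ and weight $W_m$.*

We count arithmetic operations and comparisons of real numbers at unit cost.

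Write $s(p)=p_1+\dots+p_d$. A *grid point* is a point whose $j$-th coordinate, for every $j$, is the $j$-th coordinate of some input point. We may assume the following form of general position.

**(G)** On each axis the input coordinates are distinct. There is $\gamma>0$ such that $|s(q)-s(q')|\ge\gamma$ for all distinct grid points $q,q'$, and this remains true after reversing any of the axes. The input points carry distinct labels $\zeta(p)\in(0,\gamma)$.

To obtain (G), number the points $i=1,\dots,n$ and add $i(n+1)^j\varepsilon$ to the $j$-th coordinate of point $i$. Give that point the label $i\varepsilon$, and put $\gamma=(n+1)\varepsilon$. The coefficient of $\varepsilon$ in $s(q)-s(q')$ is then $\sum_j c_j(n+1)^j$, with integers $|c_j|<n$ that are not all zero. This is a nonzero multiple of $n+1$, so (G) holds for all sufficiently small $\varepsilon>0$.

Our algorithm only forms and compares linear combinations of these data. It can therefore keep $\varepsilon$ symbolic, at constant overhead. Its output is then optimal for all small $\varepsilon$, and by continuity also for $\varepsilon=0$.

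A *variant* of the input is obtained by permuting the axes, reversing some of them, and possibly replacing $\zeta$ by $\gamma-\zeta$. There are $2^{d+1}d!$ variants. All satisfy (G) and give the same weights.

The only data structure we need is the range tree.

**Fact 1 ([1, 11]).** *Fix $D$. Any $N\ge2$ points of $\mathbb{R}^D$, with values in a commutative semigroup, can be preprocessed in $O(N\log^D N)$ time so that the semigroup sum over any axis-parallel box is returned in $O(\log^D N)$ time.*

We use it for ordinary sums and for minima. The boxes may be open, closed or unbounded on each side.

## 3 Separation results

Let $\alpha,\beta\in\mathbb{R}^d$ satisfy $\alpha_j<\beta_j$ for all $j$. The box they span has side lengths $L_j=\beta_j-\alpha_j$. On axis $j$ it has a *lower facet* $a_j$ at position $h_{a_j}=\alpha_j$, and an *upper facet* $b_j$ at position $h_{b_j}=\beta_j$. Define

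$$\delta_{a_j}(p)=\max(\alpha_j-p_j,0),\qquad \delta_{b_j}(p)=\min(\beta_j-p_j,0).$$

For a facet $v$, let $H_v=\{p\in X:\delta_v(p)\ne0\}$ be the set of points *beyond* $v$.

Let $\hat p$ be the point of the box nearest to $p$. Checking one coordinate at a time gives

$$s(\hat p)=s(p)+\sum_v\delta_v(p),\qquad \|p-\alpha\|_1-\|p-\beta\|_1=2s(\hat p)-s(\alpha)-s(\beta).\tag{1}$$

For a set $K$ of facets and a threshold $t$, put

$$\phi_K(p)=\zeta(p)+s(p)+\sum_{v\in K}\delta_v(p),\qquad A_K=\{p\in X:\phi_K(p)<t\}.$$

These do not depend on the positions of facets outside $K$. When $K$ contains all facets we write $\phi$, so that $\phi(p)=\zeta(p)+s(\hat p)$.

**Definition 2 (Frame).** *A triple $(\alpha,\beta,t)$ is a frame if, with $\tau=t-s(\alpha)$,*

$$\gamma\le L_1,\qquad L_j+\gamma\le L_{j+1}\ \ (1\le j<d),\qquad 2\tau\le\gamma+L_1+\dots+L_d.\tag{2}$$

*Its clusters are $A=\{p\in X:\phi(p)<t\}$ and $B=X\setminus A$. Its cost is*

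$$C=\sum_{p\in A}\|p-\alpha\|_1+\sum_{p\in B}\|p-\beta\|_1 .$$

For a size $m$, define the *quota* of a facet by

$$\mu_v(m)=\begin{cases}\lfloor (m-1)/2\rfloor&\text{if $v$ is lower,}\\ |H_v|-\lfloor (n-m-1)/2\rfloor&\text{if $v$ is upper.}\end{cases}$$

The next theorem puts the separation result of [2] in a normal form. Its proof uses their swapping argument.

**Theorem 1 (Separation Result).** *For every $1\le m_0<n$, some variant of the input has a frame with the following properties: $\alpha$ and $\beta$ are grid points, $m=|A|\in\{m_0,n-m_0\}$, the cost is $W_m$, and*

$$|A\cap H_v|=\mu_v(m)\quad\text{for every facet }v.\tag{3}$$

*Proof.* Among the optimal bipartitions with $|A|=m_0$, choose one that minimizes $\sum_{p\in A}\zeta(p)$. On each axis, each cluster has a median that is a coordinate of one of its own points. These two values differ. Reverse the axis if necessary, so that the value for $A$ is the smaller one.

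Now let $\alpha_j$ be the least median of $A$ on axis $j$, and $\beta_j$ the greatest median of $B$. Then $\alpha_j<\beta_j$, both centroids are grid points, and (3) holds with $m=m_0$.

Take $p\in A$ and $q\in B$. By (1), swapping them while keeping $\alpha,\beta$ fixed changes the cost by $2(s(\hat q)-s(\hat p))$. Hence $s(\hat p)\le s(\hat q)$. If equality holds, the swap gives another optimal bipartition, so $\zeta(p)<\zeta(q)$. Otherwise the difference is at least $\gamma$, because $\hat p$ and $\hat q$ are grid points. In both cases $\phi(p)<\phi(q)$. Choose $t$ strictly between $\max_A\phi$ and $\min_B\phi$.

Each $L_j$, and each $L_j-L_k$ with $j\ne k$, is the difference of the values of $s$ at two distinct vertices of the box. By (G), a permutation of the axes gives the first two conditions in (2).

If the last condition fails, reverse all axes, replace $\zeta$ by $\gamma-\zeta$, and use $(-\beta,-\alpha,\gamma-t)$. The new value of $\phi$ is $\gamma-\phi$, so the clusters exchange roles and (3) holds with $m=n-m_0$. The new value of $\tau$ is $\gamma+\sum_jL_j-\tau$, which satisfies (2). □

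## 4 Cutting the separating surface

We now show that the part of $A$ beyond a facet can be described without knowing the whole box.

A *scheme* consists of three disjoint sets of facets $K_0,P_1,P_2$, which together contain all lower facets, and a set of disjoint *links*. A link joins a facet of $P_1$ to a facet of $P_2$ and is marked with an axis. Each $P_i$ must contain an unlinked facet. We fix one and call it the *pivot* of half $i$. Facets outside $K_0\cup P_1\cup P_2$ are *idle*. Put $K_i=K_0\cup P_i$ for $i=1,2$. The *width* of the scheme is $\kappa=\max(|K_1|,|K_2|)$.

Write $Z_k(\eta)=\{p\in X:\zeta(p)+p_k<\eta\}$. For $u\in P_i$ define

$$S_u=\begin{cases}
H_u\cap A_{K_i}&\text{if $u$ is unlinked,}\\
H_u\cap\big(A_{K_i}\cup Z_k(\eta)\big)&\text{if $u$ is lower and has a link with axis $k$,}\\
H_u\cap A_{K_i}\cap Z_k(\eta)&\text{if $u$ is upper and has a link with axis $k$.}
\end{cases}\tag{4}$$

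In the last two cases $S_u$ grows with the real parameter $\eta$.

**Definition 3.** *A scheme fits a frame if the following conditions hold.*

- **(F1)** *$A\cap H_v=\emptyset$ for every idle facet $v$.*
- **(F2)** *$A\cap H_u=S_u$ for every $u\in P_1\cup P_2$, where $\eta=t-h_u-h_v$ if $u$ is linked to $v$.*
- **(F3)** *Let $u\in P_1$ and $v\in P_2$. If both are lower, then $H_u\cap H_v\subseteq A$. If both are upper, then $H_u\cap H_v\subseteq B$.*

In each dimension, the following table divides all frames into types and gives a scheme for each type.

| $d$ | Type | Range of $\tau$ | $K_0$ | $P_1$ | $P_2$ | Links |
|---|---|---|---|---|---|---|
| 3 | I | $\tau\ge L_2+\gamma$ | $\emptyset$ | $a_1,a_2,b_3$ | $b_1,b_2,a_3$ | $a_1b_2$ and $a_2b_1$, axis 3 |
| 3 | II | $L_1+\gamma\le\tau<L_2+\gamma$ | $a_1$ | $a_2,b_1$ | $a_3,b_2$ | $b_1a_3$, axis 2 |
| 3 | III | $\tau<L_1+\gamma$ | $a_2,a_3$ | $a_1$ | $b_1$ | none |
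| 4 | IV | $\tau<L_1+L_2+\gamma$ | $a_1,a_2,a_3,a_4$ | $b_1,b_2$ | $b_3,b_4$ | none |
| 4 | V | $\tau\ge L_1+L_2+\gamma$ | $a_1,b_1,a_2,b_2$ | $a_3,b_4$ | $b_3,a_4$ | none |
| $\ge5$ | VI | any | all except $a_1,b_1$ | $a_1$ | $b_1$ | none |

The width is $3$ for $d=3$, $6$ for $d=4$, and $2d-1$ for $d\ge5$.

**Lemma 1 (Cutting Lemma).** *The scheme of each type fits every frame of that type.*

*Proof.* Translate so that $\alpha=0$, and hence $t=\tau$. Fix $p\in X$ and put $\theta=\tau-\zeta(p)$. Then $\tau-\gamma<\theta<\tau$, and $p\in A$ exactly when $s(\hat p)<\theta$.

For a coordinate $x$ on axis $j$, write

$$x^+=\max(x,0),\qquad \bar x=\min(x,L_j),\qquad [x]=\min(x^+,L_j)=\max(\bar x,0).$$

To test $p\in A_K$, we replace each coordinate by $x$, $x^+$, $\bar x$ or $[x]$, according as $K$ contains neither, the lower, the upper or both facets of that axis. We then check whether the sum is below $\theta$.

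For $d=3$ write $p=(x,y,z)$. A link $uv$ and its axis $k$ involve all three axes. The translation therefore preserves the condition $p\in Z_k(t-h_u-h_v)$, which now reads $p_k<\theta-h_u-h_v$.

*Type I.* By (2), we have $L_1<L_2<\theta<L_1+L_3$. No facet is idle. A point beyond $a_3$ and one of $a_1,a_2$ has $s(\hat p)\le L_2$. A point beyond $b_3$ and one of $b_1,b_2$ has $s(\hat p)\ge L_1+L_3$. This proves (F3). We check (F2) facet by facet.

- Beyond $b_3$, membership in $A$ means $[x]+[y]+L_3<\theta$. Since $\theta-L_3<L_1<L_2$, this is equivalent to $x^++y^++L_3<\theta$, which is the test for $A_{K_1}$.
- Beyond $a_3$, it means $[x]+[y]<\theta$. Since $L_1<L_2<\theta$, this is equivalent to $\bar x+\bar y<\theta$, the test for $A_{K_2}$.
- Beyond $a_1$, it means $[y]+[z]<\theta$. Since $[y]\le L_2<\theta$, we may replace $[z]$ by $\bar z$. Expanding $[y]$ as a minimum gives
$$y^++\bar z<\theta\quad\text{or}\quad L_2+\bar z<\theta .$$
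The first inequality is the test for $A_{K_1}$. The second is equivalent to $z<\theta-L_2$, because $\theta<L_2+L_3$.
- Beyond $b_1$, it means $L_1+[y]+[z]<\theta$. Since $\theta<L_1+L_3$, we may replace $[z]$ by $z^+$. Expanding $[y]$ as a maximum gives
$$L_1+\bar y+z^+<\theta\quad\text{and}\quad L_1+z^+<\theta .$$
The first inequality is the test for $A_{K_2}$. The second is equivalent to $z<\theta-L_1$, because $L_1<\theta$.

The last two arguments use only that $L_j<\theta<L_j+L_3$ for $j=1,2$. Exchanging the first two axes therefore handles $a_2$ and $b_2$.

*Type II.* Here $L_1<\theta<\min(L_3,L_1+L_2)$. Since $\theta<L_3$, the idle facet $b_3$ satisfies (F1), and $p\in A$ exactly when $[x]+[y]+z^+<\theta$. A point beyond $a_2$ and $a_3$ has $s(\hat p)\le L_1$. A point beyond $b_1$ and $b_2$ has $s(\hat p)\ge L_1+L_2$. This proves (F3). The equivalences below all follow from $L_1<\theta<L_1+L_2$.

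- Beyond $a_2$, the test $[x]+z^+<\theta$ is equivalent to $[x]+z<\theta$, the test for $A_{K_1}$.
- Beyond $b_2$, the test $[x]+L_2+z^+<\theta$ is equivalent to $x^++L_2+z^+<\theta$, the test for $A_{K_2}$.
- Beyond $b_1$, the test is equivalent to $L_1+y^++z^+<\theta$. This says that both $L_1+y^++z<\theta$ and $L_1+y^+<\theta$. Equivalently, $p\in A_{K_1}$ and $y<\theta-L_1$.
- Beyond $a_3$, the test is equivalent to $[x]+\bar y<\theta$. This says that $x^++\bar y<\theta$ or $L_1+\bar y<\theta$. Equivalently, $p\in A_{K_2}$ or $y<\theta-L_1$.

*Type III.* Here $\theta<L_2<L_3$. Thus $b_2$ and $b_3$ satisfy (F1), and $p\in A$ exactly when $[x]+y^++z^+<\theta$. Beyond $a_1$ we have $[x]=x^+$, and beyond $b_1$ we have $[x]=\bar x$. This gives (F2). Condition (F3) is vacuous.

*Types IV–VI.* No facet is idle. Condition (F3) follows from $\theta<L_1+L_3$ in type IV and from $L_1+L_2<\theta<L_3+L_4$ in type V. It is vacuous in type VI.

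For (F2), let $p\in H_u$ with $u\in P_i$. If $p$ is beyond no facet of $P_{3-i}$, then $\phi_{K_i}(p)=\phi(p)$. Otherwise every such facet is of the same kind as $u$, because no point is beyond two parallel facets. By (F3), if they are lower then $\phi_{K_i}(p)\le\phi(p)<t$, and if they are upper then $\phi_{K_i}(p)\ge\phi(p)\ge t$. In all cases the two tests agree. □

## 5 Computing the weight of clusters by halves

We first split the size and the cost of a frame into two contributions. For $i=1,2$ put

$$E_i=\bigcup_{u\in P_i\text{ upper}}\big(S_u\setminus A_{K_0}\big),\qquad D_i=\bigcup_{u\in P_i\text{ lower}}\big((H_u\setminus S_u)\cap A_{K_0}\big).$$

These will be the points that half $i$ adds to and removes from $A_{K_0}$. Using indicator functions on $X$, let

$$\chi_1=\mathbf 1_{A_{K_0}}+\mathbf 1_{E_1}-\mathbf 1_{D_1},\qquad \chi_2=\mathbf 1_{E_2}-\mathbf 1_{D_2}.$$

Given a size $m$, put

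$$g(p)=s(p)+\sum_{v\in K_0}\delta_v(p),\qquad c_{a_j}=-m\alpha_j,\qquad c_{b_j}=-m\beta_j+\sum_{p\in X}|p_j-\beta_j| .$$

Let $F_2=P_2$, and let $F_1$ consist of all other facets. Define

$$\nu_i=\sum_{p\in X}\chi_i(p),\qquad w_i=2\sum_{p\in X}\chi_i(p)g(p)+2\sum_{u\in P_i}\sum_{p\in S_u}\delta_u(p)+\sum_{v\in F_i}c_v .\tag{5}$$

**Proposition 1.** *Suppose that a scheme fits a frame, and take the sets $S_u$ as in (F2). Then $|A|=\nu_1+\nu_2$. If this number is $m$, the cost of the frame is $w_1+w_2$.*

*Proof.* If $p\in A\setminus A_{K_0}$, then $\phi(p)<\phi_{K_0}(p)$. So $p$ is beyond an upper facet outside $K_0$. By (F1) that facet is not idle, and by (F2) the point lies in $E_1\cup E_2$. Conversely, both sets are contained in $A\setminus A_{K_0}$, and they are disjoint by (F3).

In the same way, since no lower facet is idle, $A_{K_0}\setminus A$ is the disjoint union of $D_1$ and $D_2$. Hence $\mathbf 1_A=\chi_1+\chi_2$, which proves the first claim.

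If $|A|=m$, then (1) gives

$$C=\sum_{p\in X}\|p-\beta\|_1-m\big(s(\alpha)+s(\beta)\big)+2\sum_{p\in A}s(\hat p)
=\sum_vc_v+2\sum_{p\in A}g(p)+2\sum_{u\notin K_0}\ \sum_{p\in A\cap H_u}\delta_u(p).$$

Substituting $\mathbf 1_A=\chi_1+\chi_2$, (F1) and (F2) yields $w_1+w_2$. □

The sets $S_u$ appear to depend on the other half, through $\eta$. The quotas let us determine them without that information.

For a fixed scheme, a *record* of half $i$ is built as follows.

1. For each $v\in K_i$, choose $h_v$ among the input coordinates on its axis. Require $h_{a_j}<h_{b_j}$ whenever both are chosen.
2. The numbers $\phi_{K_i}(p)$ and $\phi_{K_0}(p)$, for $p\in X$, cut the real line into at most $2n+1$ intervals $(l,r]$, where the outer endpoints are infinite. Choose one interval $J$. The sets $A_{K_i}$ and $A_{K_0}$ are the same for all $t\in J$.
3. The set $S_u$ of the pivot $u$ is now known. Choose $m\in\{1,\dots,n-1\}$ with $\mu_u(m)=|S_u|$. There are at most two choices.
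4. For each linked $u\in P_i$, let $J_u$ be the set of all $\eta$ for which (4) gives $|S_u|=\mu_u(m)$. Discard the choices if some $J_u$ is empty.
5. If $i=1$, place each idle facet $v$ at the unique input coordinate for which $\mu_v(m)=0$.

In step 4 the sets $S_u$ are nested. Hence $J_u$ is an interval $(l,r]$, and $S_u$ is *the same set* for all $\eta\in J_u$. Every quantity in (5) for half $i$ is therefore determined. The record stores the chosen positions, the size $m$, the intervals, and the numbers $\nu_i,w_i$.

**Lemma 2.** *Each half of a scheme of width $\kappa$ has $O(n^{\kappa+1})$ records. They can be computed in $\tilde O(n^{\kappa+1})$ time.*

*Proof.* Steps 1–3 allow at most $n^\kappa(2n+1)\cdot2$ choices, and steps 4 and 5 involve no choice. The sorting in step 2 costs $O(n\log n)$ for each choice of positions.

Attach to each point $d+2^d$ features: its coordinates $p_j$, and the numbers $\zeta(p)+\sum_{j\in I}p_j$ for $I\subseteq\{1,\dots,d\}$. Build one range tree on the feature vectors, with values $(1,p_1,\dots,p_d)$.

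Divide space into at most $3^d$ cells according to which of the placed facets a point is beyond. Within a cell, each of $\phi_{K_i}$ and $\phi_{K_0}$ is a feature plus a constant. Every function summed in (5), apart from the factor $\chi_i$, is affine there. Consequently every set that occurs in (4) or (5) is a disjoint union of $O(1)$ boxes in feature space, each within one cell. All required cardinalities and sums take $O(1)$ range queries.

Finally, the endpoints of $J_u$ are found by binary search in the presorted list of the numbers $\zeta(p)+p_k$. This takes $O(\log n)$ queries. □

## 6 Main algorithm

Fix a variant and a type. Two records $\rho_1,\rho_2$, one from each half, are *compatible* if the following conditions hold.

- **(C1)** They have the same $m$ and the same positions on $K_0$, and $\nu_1+\nu_2=m$. Together they then give a position to every facet, and so define $\alpha$ and $\beta$.
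- **(C2)** There is a real $t$ such that:
  - $(\alpha,\beta,t)$ is a frame of the given type;
  - $t$ lies in the interval $J$ of both records;
  - $t-h_u-h_v\in J_u\cap J_v$ for every link $uv$.

**Lemma 3.** *Every compatible pair with size $m$ describes a frame with $|A|=m$ and cost $w_1+w_2$. Conversely, for each $1\le m_0<n$, some variant and type have a compatible pair with $m\in\{m_0,n-m_0\}$ and $w_1+w_2=W_{m_0}$.*

*Proof.* Take a compatible pair and a value $t$ from (C2). By the interval conditions, the sets $A_{K_0}$, $A_{K_i}$ and $S_u$ used in the records are those of the frame $(\alpha,\beta,t)$. Lemma 1 and Proposition 1 give the first claim.

For the converse, take the frame of Theorem 1 and the scheme of its type. In each half, choose the true positions, the interval containing $t$, and $m=|A|$. By (F2) and (3), this $m$ is allowed in step 3. For the same reason, $t-h_u-h_v\in J_u$ whenever $u$ is linked to $v$. By (F1) and (3), every idle facet has quota zero, so step 5 puts it at its true position.

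Both records therefore exist, and they satisfy (C2). Proposition 1 gives (C1) and $w_1+w_2=W_{m_0}$. □

**Lemma 4.** *Suppose that each half has at most $N$ records. In total time $N\log^{O(1)}N$ we can find, for every $\rho_1$, a compatible $\rho_2$ with least $w_2$, or decide that there is none.*

*Proof.* Call a quantity *additive* if it has the form $f(\rho_1)+f'(\rho_2)$, with both terms computable in constant time. Condition (C1) says that a constant number of additive quantities vanish. The conditions of (2) that do not involve $t$ are sign conditions on additive quantities.

All other conditions in (C2) are lower or upper bounds on $t$. Their number and strictness depend only on the type, and each bound is additive. For example, if $u\in P_1$ is linked to $v\in P_2$ and $J_u=(l,r]$, we require

$$(l+h_u)+h_v<t\le(r+h_u)+h_v .$$

A suitable $t$ exists exactly when each lower bound is below each upper bound, with equality permitted if both bounds are weak. These are again sign conditions on additive quantities.

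Compatibility is thus a conjunction of a constant number of fixed comparisons, each between a number computed from $\rho_1$ and a number computed from $\rho_2$. Infinite endpoints are treated as extreme values. Map every $\rho_2$ to the vector of its numbers, with value $w_2$. The records compatible with a given $\rho_1$ are then exactly those in an axis-parallel box. Apply Fact 1 with the minimum operation. □

The complete procedure is as follows.

```
Procedure Match-halves(X)
begin
    for k = 1, ..., ⌊n/2⌋ do Best[k] := ∞
    for each variant of X and each type for dimension d do
        compute the records of both halves               (Lemma 2)
        build the range tree on the records of half 2    (Lemma 4)
        for each record ρ1 of half 1, with size m, do
            if ρ1 has a compatible record then
                ρ2 := a compatible record with least w2
                k := min(m, n − m)
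                if w1 + w2 < Best[k] then
                    Best[k] := w1 + w2
                    Sol[k] := (variant, α, β, m)
    return (Best, Sol)
end
```

**Theorem 2.** *On the real RAM, full size-constrained 2-clustering under the $\ell_1$-norm can be solved deterministically in time and space $\tilde O(n^4)$ for $d=3$, $\tilde O(n^7)$ for $d=4$, and $\tilde O(n^{2d})$ for every fixed $d\ge5$.*

*Proof.* The cost of a frame is at least the weight of its bipartition. By Lemma 3, the procedure therefore ends with $\mathrm{Best}[k]=W_k$ for all $k$, and the stored frame has an optimal bipartition. Its cluster $A$ consists of the $m$ points with smallest $\phi$. All the bipartitions can thus be written down in $O(n^2\log n)$ further time.

The number of variants and types is constant. By Lemmas 2 and 4, each takes $\tilde O(n^{\kappa+1})$ time, where $\kappa$ is $3$, $6$ or $2d-1$ respectively. □

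Taking a minimum over the output gives the same bounds for the unconstrained problem, and for any prescribed set of admissible sizes.

## 7 The number of optimal bipartitions

We finally show that in dimensions 3 and 4 the algorithm is faster than any listing of the separated bipartitions, even one restricted to the optimal ones.

**Theorem 3.** *Fix $d\ge3$. For every $N\ge1$ there is a set of $\Theta(N)$ points in $\mathbb{Z}^d$ with $(N+1)^{2d}$ distinct bipartitions $(A,B)$, each having the following properties.*

1. *It has minimum weight among the bipartitions with its sizes.*
2. *For suitable centroids $\alpha,\beta$, the function $\|p-\alpha\|_1-\|p-\beta\|_1$ is strictly smaller at every point of $A$ than at every point of $B$.*
3. *An arbitrarily small displacement of the points makes it the only optimal bipartition with its sizes.*

*Proof.* Put

$$M=d^3N,\qquad n=6M+2+2dN,\qquad R=5dMn,\qquad T=(d-1)R .$$

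Let $e_1,\dots,e_d$ be the unit vectors, with $e_{d+1}=e_1$, and let $e=e_1+\dots+e_d$. The input contains two *anchors*,

$$U=\{(-T+r)e:r=-M,\dots,M\},\qquad V=\{(T+r)e:r=-2M,\dots,2M\}.$$

It also contains a *group* of $N$ points for each facet name $v\in\{a_j,b_j\}$, $1\le j\le d$, namely

$$q_v+(o_v+r)e_{j+1},\qquad r=1,\dots,N .$$

Here $q_{a_j}=Re-(d+1)Re_j$ and $o_{a_j}=0$, while $q_{b_j}=-q_{a_j}$ and $o_{b_j}=(d-1)N$. We call $o_v+r$ the *offset* of the point. There are $n$ points in all.

*The anchors stay apart.* Call a bipartition *regular* if one cluster contains $U$ and the other contains $V$. Temporarily collapse $U$ to $-Te$, $V$ to $Te$, and each group to $q_v$, keeping multiplicities. Every $q_v$ is at distance $(d^2-d+1)R$ from both $-Te$ and $Te$. So a regular bipartition now has weight at most

$$W^*=2dN(d^2-d+1)R<|U|R .$$

Centroids of the collapsed instance can be chosen in $R\mathbb{Z}^d$, so all weights are multiples of $R$. If the weight is at most $W^*$, these centroids must be $-Te$ and $Te$, since otherwise every point of some anchor pays at least $R$. The groups then pay exactly $W^*$, so the bipartition is regular. Every irregular bipartition thus weighs at least $W^*+R$.

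Undoing the collapse changes each weight by at most $2dMn<R/2$. Hence every regular bipartition of the real instance is lighter than every irregular one.

*The weight of a regular bipartition.* Let $U\subseteq A$. Suppose that $A$ contains $l_v$ points of group $v$, and put $\sigma=\sum_vl_v$ and $y_v=l_v+o_v$. Let $\Lambda$ be the sum of the offsets of the group points in $A$. We have $|A|=|U|+\sigma<|V|$, so the cluster sizes determine $\sigma$.

Each anchor forms a majority of its cluster. The medians therefore have the form $h_v=-T+z_v$ with $|z_v|\le M$ for lower $v$, and $h_v=T+z_v$ with $|z_v|\le2M$ for upper $v$. For all such positions, the group points beyond facet $v$ are exactly those of group $v$.

For integers $|z|\le k$ we have $\sum_{r=-k}^k|r-z|=k(k+1)+z^2$. The group points contribute a term linear in $z_v$. For lower $v$ its coefficient is $l_v-(\sigma-l_v)$, and for upper $v$ it is $(2dN-\sigma)-2(N-l_v)$. Both equal $-(\sigma-2y_v)$. Each offset is added if its point is in $A$ and subtracted otherwise. Since medians can be taken integral,

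$$W(A,B)=c+2\Lambda+\sum_v\min_{z\in\mathbb{Z}}\big(z^2-(\sigma-2y_v)z\big)
=c+2\Lambda-\sum_v\Big(\Big\lfloor\frac{\sigma^2}{4}\Big\rfloor-\sigma y_v+y_v^2\Big),\tag{6}$$

where $c$ does not depend on the bipartition. The minimizers are the integers nearest to $\sigma/2-y_v$, which lie in the allowed ranges.

For given numbers $l_v$ we have

$$2\Lambda\ge\sum_v\big(y_v^2+y_v-o_v^2-o_v\big),$$

with equality when $A$ takes the first $l_v$ points of every group. For such a bipartition the terms $y_v^2$ in (6) cancel. What remains depends only on $\sigma$, because $\sum_vy_v=\sigma+d(d-1)N$. All $(N+1)^{2d}$ choices of $(l_v)$ therefore give bipartitions with property 1.

*Separation.* By convexity, $z_v=\sigma/2-y_v$ defines centroids. For these centroids, the $r$-th point of group $v$ has

$$s(\hat p)=z_v+o_v+r=\sigma/2+r-l_v .$$

The points of $U$ have $s(\hat p)<0$, and those of $V$ have $s(\hat p)>dN+1$. The value $(\sigma+1)/2$ thus strictly separates $A$ from $B$, and (1) gives property 2.

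*Uniqueness.* Fix one of these bipartitions. Decrease the offsets of its group points in $A$ by a small $\epsilon>0$, and increase all other offsets by $\epsilon$. Regular bipartitions remain lighter than irregular ones, and (6) remains valid with a new constant $c$. The change in $\Lambda$ is strictly smaller for the chosen bipartition than for any other regular one. This proves property 3. □

## 8 Conclusions

In three-dimensional space with Manhattan distance, an optimal 2-clustering for every size can be found in $\tilde O(n^4)$ total time, although $\Omega(n^6)$ separated bipartitions may be optimal. The saving comes from the median property, which determines the points of a cluster beyond a facet even when a neighbouring facet is unknown.

We have not tried to reduce the logarithmic factors, which are large. Unlike the planar algorithms of [2, 10], ours does not work in linear space. We also do not claim that the exponent 4 is optimal.

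Two questions remain open. The first is whether one prescribed size in $\mathbb{R}^3$ can be handled in $\tilde O(n^3)$ time, which is the average time per size in Theorem 2. The second is whether the exponent $2d$ can be beaten for the full problem when $d\ge5$. In those dimensions one hyperplane can meet the intersection of every two non-parallel facets of the box, so a different way of cutting the surface seems necessary.
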